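\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf #1:} }{\;\rule{2mm}{2mm}\par\medskip}

\begin{document}

\begin{center}
{\bf\Large Randomized Game Tree Evaluation\\[1mm] with Few Random Bits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT:} {\sl
On the complete binary AND/OR tree with $n$ leaves, Snir's algorithm has worst
case cost of order $n^\alpha$, $\alpha\doteq 0.754$. Ali Khan and Neininger gave
the mean, the variance, a limit law and a tail bound for this cost. We determine
how many random bits such behavior requires of a query algorithm that never
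errs. For a $p$-th moment of order $n^{p\alpha}$, $p\ge1$, it is necessary and
sufficient to have $p(1-\alpha)\log_2 n-O(1)$ bits, which is about
$0.246\log_2 n$ for the mean. The limit law takes
$(1-\alpha)\log_2 n+\omega(1)$ bits. A tail bound
$\exp(-\mathrm{const}\;t^q)$ with $0<q\le 1/(1-\alpha)$ takes
$\Theta(n^{q(1-\alpha)})$ bits. With $K$ equally likely seeds the optimal worst
case mean has order $n^\alpha+n/K$. If each seed fixes a depth-first search
order, the optimum is asymptotic to the worst case mean of Snir's algorithm plus
$n/K$, uniformly in $K$. The algorithms are obtained nonconstructively, by
sampling $K$ runs of Snir's algorithm and controlling all inputs at once through
chaining along the levels of the tree.}

\section{Introduction}
In this note we ask how far the randomness in game tree evaluation can be
reduced before the known probabilistic guarantees fail. The tree is complete and
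binary, of height $h=2k$. Its gates are $\wedge$ at even depths and $\vee$ at
odd depths. An input $v\in\{0,1\}^n$ assigns bits to the $n=2^h$ leaves. An
algorithm has to find the value of the root without error, and its cost is the
number of leaves it reads.

An {\em ordering} points, at every internal node, to one of the two children. It
defines a depth-first algorithm, which evaluates that child first and skips the
other child if the gate is already decided. The algorithm of Snir (1985) uses a
uniformly random ordering. We write $C(v)$ for its cost on $v$ and put
\[
\lambda=\frac{1+\sqrt{33}}{4},\qquad \alpha=\log_2\lambda\doteq 0.7537,\qquad
\kappa=\frac1{1-\alpha}\doteq 4.06 .
\]

Saks and Wigderson (1986) proved that $\max_v\E C(v)=\Theta(n^\alpha)$ and that
no zero-error algorithm has a smaller worst case mean; see Ben Daniel (2026) for
the lower bound $n^\alpha$ on general read-once formulas. Karp and Zhang (1995)
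found subgaussian tails on regular inputs. Ali Khan and Neininger (2004)
exhibited an input $v^\star$ that is worst in stochastic order,
\begin{equation}\label{order}
\Prob(C(v)>T)\le\Prob(C(v^\star)>T)\quad\mbox{for all $v$ and $T$}.
\end{equation}
They computed the mean and the asymptotic variance of $C(v^\star)$ and showed
that $C(v^\star)/n^\alpha$ converges in distribution to a square integrable
limit $C_\infty$. For each $1<q<\kappa$ they bounded the probability of
exceeding the mean by $tn^\alpha$ by $\exp(-\mathrm{const}\;t^q)$.

These results assume an unlimited supply of coins. An {\em algorithm with $K$
seeds} is a list of $K$ deterministic algorithms, each correct on all inputs, of
which one is drawn uniformly. An algorithm that tosses at most $r$ fair coins in
every run has this form with $K=2^r$. We call the algorithm {\em directional} if
every member of the list is the depth-first algorithm of an ordering. The cost
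of an algorithm $A$ on $v$ is denoted by $C_A(v)$. As usual in the decision tree
model, computation other than reading leaves is free.

The best earlier bounds that we know come from standard arguments. By linearity
of expectation, one coin per level preserves the mean of Snir's algorithm, which
takes $K=n$ seeds. Randomizing only the top $\log_2K$ levels gives mean
$O(n/K^{1-\alpha})$ for $K\le n$. The sampling argument of Newman (1991), with
its union bound over $2^n$ inputs, also asks for $K$ of order at least $n$. In
the other direction, deterministic algorithms have worst case cost $n$, so the
worst case mean is at least $n/K$. Lower bounds by deterministic simulation of
the seeds are familiar from communication complexity, see Canetti and Goldreich
(1993). A trade-off between time and randomness for routing is due to Krizanc,
Peleg and Upfal (1988).

Our main finding is that $n/K$ is the true price of having only $K$ seeds. For a
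suitable list of orderings, an adversary who knows the whole list gains
essentially no more than $n$ additional reads, summed over all seeds. This holds
for the mean with any $K$ (Theorem \ref{mean}), and in increasing convex order
unless $K$ is extremely large (Theorem \ref{dist}). Together with a tail bound
for all $K$ (Theorem \ref{tail}) it determines the number of bits needed for the
moments, the limit law and the tail bounds (Corollary \ref{bits}).

We sample the list as Newman does, but replace the single union bound by
chaining in the sense of Dudley (1967). The seeds that reach the nodes of depth
$j$ are determined by $2^j$ bits of information about the input, and a coin at
that depth is worth about $\lambda^{h-j}$ reads. The sum of $2^j\lambda^{h-j}$
over all levels is $O(n)$. A second argument reduces $O(n)$ to $(1+o(1))n$.

Section 2 constructs the inputs for the lower bounds, and section 3 states the
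results. Section 4 estimates the probabilities with which Snir's algorithm
visits the nodes, and section 5 studies a sample of orderings. The results are
proved in section 6. Section 7 treats $m$-ary trees.

\section{Worst case inputs}
Let the {\em type} $b(u)$ of a node $u$ be its value if its depth $|u|$ is even,
and the complement of its value otherwise. A child decides its parent's gate
exactly if it has type $1$. An internal node has type $1$ exactly if both
children have type $0$. In $v^\star$ the root has type $1$, and each internal
node of type $0$ has one child of each type. This describes $v^\star$ up to
swapping subtrees.

For a given input let $Z(u)$ be the set of proper ancestors of $u$ whose child
off the path to $u$ has type $1$. An ordering visits $u$ if and only if it
points towards $u$ at all nodes of $Z(u)$. So Snir's algorithm visits $u$ with
probability
\[
p_u=p_u(v)=2^{-|Z(u)|}.
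\]

{\it Arbitrary algorithms}. The classical adversary answers queries so that the
type of a node stays open until the last leaf below it is read, and can be
chosen freely with that last answer. It plays recursively in both subtrees and
gives type $0$ to the child completed first. Take $s$ deterministic algorithms
and an integer $t$ with $st<n$. Run them one after the other against a single
such adversary, each for at most $t$ queries, and answer repeated queries
consistently. The root stays open, so none of them can have stopped. On any
completion of the answers, all $s$ algorithms read more than $t$ leaves.

{\it Directional algorithms}. Given $K$ orderings, we assign types from the top.
The root gets type $1$, and the children of a node of type $1$ get type $0$. At
an internal node $u$ of type $0$ the orderings that visit $u$ are already
determined. At least half of them point to the same child. This child gets type
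$0$ and its sibling gets type $1$. The resulting input is $v^\star$ up to
swapping subtrees. By induction each node $u$ is visited by at least $Kp_u$
orderings, and hence by at least $\lceil Kp_u\rceil$.

\section{Results}
Throughout, $n=2^{2k}$ with $k\ge1$, and limits are taken as $k\to\infty$. The
inputs of section 2 give the following lower bounds.
\begin{pro}\label{lower}
Let $A$ be an algorithm with $K$ seeds.

\noindent{\rm (a)} Some input has $\Prob(C_A(v)=n)\ge 1/K$. For $1\le T<n$,
\[
\max_v\Prob(C_A(v)>T)\ge\min\Big\{1,\frac{n}{2KT}\Big\}.
\]
{\rm (b)} If $A$ is directional then, summing over the leaves $w$,
\[
\max_v\E C_A(v)\ \ge\ \sum_w\frac{\lceil Kp_w(v^\star)\rceil}{K}\ \ge\
(1-2n^{-0.01})\Big(\E C(v^\star)+\frac nK\Big).
\]
\end{pro}
Let $R(n,K)$ be the minimum of $\max_v\E C_A(v)$ over all algorithms with $K$
seeds, and $R^{\rm dir}(n,K)$ the minimum over the directional ones.
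\begin{theo}\label{mean}
There is a $\delta>0$ such that, uniformly in $K\ge1$,
\[
\max\Big\{\E C(v^\star),\frac nK\Big\}\le R(n,K)\le R^{\rm dir}(n,K)
=(1+O(n^{-\delta}))\Big(\E C(v^\star)+\frac nK\Big).
\]
\end{theo}
This gives the asymptotics of $R(n,K)$, with the leading constant, whenever
$K/n^{1-\alpha}$ tends to $0$ or to $\infty$. For $K$ of order $n^{1-\alpha}$ we
obtain the constant only for directional algorithms. For arbitrary algorithms a
factor of at most $2+o(1)$ remains open there.

The upper bound is a special case of a counterpart of (\ref{order}) for $K$
seeds. We write $\ell_1(X,Y)=\int|\Prob(X>y)-\Prob(Y>y)|\,dy$ for the
Wasserstein distance, which is also the minimum of $\E|X-Y|$ over all couplings.
\begin{theo}\label{dist}
There is a $\delta>0$ such that, for all large $n$ and all
$K\le\exp(n^\delta)$, some directional algorithm $A$ with $K$ seeds has the
following properties on every input $v$. For every nondecreasing convex
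$f:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{icx}
\E f\Big(\frac{C_A(v)}{1+n^{-\delta}}\Big)\le\E f(C(v^\star))+\frac{f(n)}K .
\end{equation}
Moreover,
\begin{equation}\label{wass}
\ell_1(C_A(v),C(v))\le(1+n^{-\delta})\frac nK+n^{\alpha-\delta}.
\end{equation}
\end{theo}
By Proposition \ref{lower}(a), every algorithm with $K$ seeds has
$\max_v\E f(C_A(v))\ge f(n)/K$. The tail estimate of that proposition is also
attained up to a constant, until a term of the shape found by Ali Khan and
Neininger takes over:
\begin{theo}\label{tail}
There is a constant $c\ge1$ such that, for all $n$ and $K$, some directional
algorithm $A$ with $K$ seeds satisfies, for all $v$ and $T>0$,
\[
\Prob(C_A(v)>T)\le\max\bigg\{\frac{cn}{KT},\
\exp\Big(1-\Big(\frac{T}{cn^\alpha}\Big)^{\kappa}\Big)\bigg\}.
\]
In particular, let $0<\pi<1$ and $cn^\alpha(\ln(e/\pi))^{1/\kappa}\le T<n$. The
least number of seeds with which an algorithm can achieve
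$\max_v\Prob(C_A(v)>T)\le\pi$ lies between $n/(2\pi T)$ and
$\lceil cn/(\pi T)\rceil$.
\end{theo}
In terms of bits we obtain the following thresholds. Their necessity holds for
all zero-error algorithms, directional or not.
\begin{cor}\label{bits}
Consider sequences of algorithms $A=A_n$ that toss at most $r=r(n)$ fair coins.
Fix real numbers $p\ge1$ and $0<q\le\kappa$.

\noindent{\rm (a)} One can achieve $\max_v\E C_A(v)^p=O(n^{p\alpha})$ if and
only if $r\ge(p/\kappa)\log_2n-O(1)$.

\noindent{\rm (b)} One can achieve
$\max_v\Prob(C_A(v)>tn^\alpha)\to\Prob(C_\infty>t)$ at all continuity points $t$
if and only if $r-(1/\kappa)\log_2n\to\infty$.

\noindent{\rm (c)} One can achieve
$\max_v\Prob(C_A(v)>tn^\alpha)\le\exp(-\gamma t^q)$ for all $t\ge t_0$, with
some $\gamma,t_0>0$ independent of $n$, if and only if $r=\Omega(n^{q/\kappa})$.
\end{cor}
Thus the mean takes about $0.246\log_2n$ bits, mean and variance together take
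about $0.493\log_2n$ bits, and subgaussian tails take about $n^{0.493}$ bits.

The lists of orderings above are shown to exist by a probabilistic argument. For
the mean there is also an efficient construction with slightly more bits.
\begin{pro}\label{explicit}
There is a directional algorithm with $h/\kappa+O(\sqrt h\log h)$ random bits
and $\max_v\E C_A(v)\sim\E C(v^\star)$. Its orderings are constant on each
level, and can be computed from the seed in time $2^{O(\sqrt h)}=n^{o(1)}$.
\end{pro}

\section{The visiting probabilities}
The two terms in Theorem \ref{mean} add up because they come from different
leaves: almost all of the work of Snir's algorithm is spent on a vanishing
fraction of the tree. To see this we use the two-type recursion for the mean
together with a variant for the square roots of the $p_u$.
\begin{lem}\label{power}
Let $\theta\in\{1/2,1\}$ and let $\lambda_\theta$ be the positive root of
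$x^2=2^{-\theta}x+2$. For every input and every node $u$,
\[
\sum_w(p_w/p_u)^\theta\le2\lambda_\theta^j ,
\]
where $w$ runs over the descendants $j$ levels below $u$.
\end{lem}
\begin{pf}{Proof}
Put $a_0=1$ and $a_1=2/\lambda_\theta\in[1,\sqrt2]$. Consider the sum of
$(p_x/p_u)^\theta a_{b(x)}$ over the two children $x$ of $u$. For types $(0,0)$
it equals $2=\lambda_\theta a_1$. For types $(0,1)$ it equals
$a_1+2^{-\theta}=\lambda_\theta a_0$. For types $(1,1)$ it equals
$2^{1-\theta}a_1$, which is at most $a_1+2^{-\theta}$ for both values of
$\theta$. So the sum never exceeds $\lambda_\theta a_{b(u)}$, and we iterate $j$
times.
\end{pf}
We have $\lambda_1=\lambda$. If the types $(1,1)$ do not occur, each step of the
iteration is an equality. Hence
\begin{equation}\label{size}
n^\alpha\le\E C(v^\star)\le2n^\alpha .
\end{equation}
In the same way the largest mean cost $\mu_j^b$ of Snir's algorithm on a subtree
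of height $j$ with root of type $b$ lies between $\lambda^j/2$ and $2\lambda^j$.

Call a node $u$ of depth $j$ {\em likely} if $p_u>2^{-j/4}$, and {\em unlikely}
otherwise. Likely nodes satisfy $1\le2^{j/8}\sqrt{p_u}$, and unlikely nodes
satisfy $p_u\le2^{-j/8}\sqrt{p_u}$. Since $\lambda_{1/2}\doteq1.8113<2^{0.858}$,
Lemma \ref{power} gives, for every input and every depth $j$,
\begin{equation}\label{likely}
\#\{\mbox{likely }u:|u|=j\}\le2\cdot2^{0.99j},\qquad
\sum_{|u|=j,\ u\ \rm unlikely}p_u\le2\lambda^j2^{-0.02j}.
\end{equation}

\section{A sample of orderings}
Let $\sigma_1,\ldots,\sigma_K$ be independent uniform orderings, and let
$C_i(v)$ be the cost of $\sigma_i$ on $v$. From now on $c$ denotes absolute
constants that may change from line to line. For the inequalities of Hoeffding
and Bernstein see Boucheron, Lugosi and Massart (2013).

For a nonempty set $S\subset\{1,\ldots,K\}$ we write
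\[
s=|S|,\qquad L=s\ln(eK/s).
\]
Then $L\ge s$, and there are at most $e^L$ sets of size $s$. Given $S$ and an
input, let $N_u$ be the number of $i\in S$ for which $\sigma_i$ visits $u$. For
internal $u$, let $X_u$ be the number of these orderings that point left at $u$
minus the number that point right. Put $\chi_u=X_u^2/N_u$, with $\chi_u=0$ if
$N_u=0$.
\begin{lem}\label{balance}
With probability at least $0.99$ the following holds for all $S$, all inputs,
all $j<h$ and all sets $U$ of nodes of depth $j$:
\begin{equation}\label{chi}
\sum_{u\in U}\chi_u\le24\big(L+\min\{2^j,h|U|\}\big).
\end{equation}
\end{lem}
\begin{pf}{Proof}
Fix $S$, $U$ and the input, and condition on the coins at depths less than $j$.
Then the $N_u$ are fixed and the $X_u$ are independent sums of $N_u$ random
signs. With an independent standard normal variable $g$ we have, for $N_u>0$,
\[
\E e^{\chi_u/4}=\E\exp\big(gX_u/\sqrt{2N_u}\big)\le\E e^{g^2/4}=\sqrt2 .
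\]
So $\sum_{u\in U}\chi_u$ exceeds $24x$ with probability at most
$2^{|U|/2}e^{-6x}$.

If $U$ is the whole level, the sum depends on the input only through the $2^j$
types at depth $j$. We take $x=L+2^j$. The union over $S$, $j$ and these types
has probability at most $\sum_{s\ge1}\sum_{j\ge0}e^{-4(s+2^j)}$. The resulting
bound also holds for all subsets of the level.

For general $U$, the sum depends on $U$ and the input only through the pairs
$(u,Z(u))$, $u\in U$. If $|U|=i$, there are at most $hn^{2i}$ choices for the
depth and these pairs. We take $x=L+hi$. As $hn^{2i}2^{i/2}\le e^{3hi}$, this
union has probability at most $\sum_{s\ge1}\sum_{i\ge1}e^{-3(s+i)}$. The two
double sums add up to less than $0.01$.
\end{pf}

We now interpolate between the expected and the actual number of visits. Let
$\Lambda$ be a set of nodes of depth $D$. For $|u|\le D$ and $j\le D$ put
\[
e_u=\sum_{w\in\Lambda\ {\rm below}\ u}\frac{p_w}{p_u},\qquad
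W_j=W_j(\Lambda)=\sum_{|u|=j}N_ue_u ,
\]
where a node counts as lying below itself. Thus $W_0=s\sum_{w\in\Lambda}p_w$ and
$W_D=\sum_{w\in\Lambda}N_w$. Lemma \ref{power} gives $e_u\le2\lambda^{D-|u|}$.
From $N_u\le s$ and $p_u\ge2^{-|u|}$ we get
\begin{equation}\label{crude}
W_j\le2s\,2^j\lambda^{D-j},\qquad W_j\le s\,2^j\sum_{w\in\Lambda}p_w .
\end{equation}
The next lemma is deterministic, so $S$, $\Lambda$ and the input may depend on
the sample.
\begin{lem}\label{chain}
Assume that the event of Lemma \ref{balance} holds. For all $S$, all inputs, all
$0\le d\le D\le h$ and all sets $\Lambda$ of nodes of depth $D$,
\[
\big(\sqrt{W_D}-\sqrt{W_d}\big)^2\le
c\big(L\lambda^{D-d}+\lambda^DM^{1-\alpha}\big),\qquad
M=\min\{2^D,h|\Lambda|\}.
\]
Here $\lambda^DM^{1-\alpha}\le2^D$.
\end{lem}
\begin{pf}{Proof}
Let $x$ be a child of $u$. Either $p_x=p_u$ and $N_x=N_u$, or $p_x=p_u/2$ and
$N_x=(N_u\pm X_u)/2$. Since $e_u=\sum_x(p_x/p_u)e_x$, it follows that
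\begin{equation}\label{step}
\Big|\sum_xN_xe_x-N_ue_u\Big|\le|X_u|\,e_u .
\end{equation}
At most $|\Lambda|$ nodes of depth $j$ have $e_u>0$. The Cauchy--Schwarz
inequality and (\ref{chi}) therefore give, for $j<D$,
\[
(W_{j+1}-W_j)^2\le\sum_{|u|=j}N_ue_u^2\sum_{|u|=j,\ e_u>0}\chi_u
\le48\,W_j\lambda^{D-j}\big(L+\min\{2^j,M\}\big).
\]
If $W_j=0$ then $W_{j+1}=0$. Otherwise
$|\sqrt{W_{j+1}}-\sqrt{W_j}|\le|W_{j+1}-W_j|/\sqrt{W_j}$. In both cases
\[
\big|\sqrt{W_{j+1}}-\sqrt{W_j}\big|\le
7\sqrt{L\lambda^{D-j}}+7\sqrt{\lambda^{D-j}\min\{2^j,M\}} .
\]
We sum over $d\le j<D$ and use $1<\lambda<2$. The first terms decrease
geometrically. The second terms increase geometrically while $2^j\le M$ and
decrease geometrically afterwards, so their sum is at most
$c(\lambda^DM^{1-\alpha})^{1/2}$.
\end{pf}

This suffices for all orders of magnitude. For the leading constants we also
need that no input makes two independent orderings read many of the same leaves.
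For two orderings and a node $u$, let $O_u$ be the maximum over all inputs of
the number of leaves read by both when they are started at $u$.
\begin{lem}\label{overlap}
Let $u$ have height $H$, a positive multiple of $4$, and let
$\rho=(15/16)^{H/8}$. For two independent uniform orderings,
\[
\Prob(O_u>2\rho\,2^H)\le\exp(-2^{H/4}).
\]
\end{lem}
\begin{pf}{Proof}
First let $x$ be a node of even height $J$. Call a node of even height at least
$2$ {\em good} if the two orderings differ there and at both of its children.
Along a path these events are independent, each with probability $1/8$.

If the orderings differ at a node of type $0$, at most one of its children is
visited by both. The children of a node of type $1$ have type $0$. So, on every
input, at most two of the four grandchildren of a good node are visited by both
orderings. Let $G(w)$ count the good nodes on the path from $x$ to a leaf $w$.
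By induction on the height, the sum of $2^{G(w)}$ over the leaves read by both
orderings is at most $2^J$. By the Cauchy--Schwarz inequality,
\[
O_x^2\le2^J\sum_{w\ {\rm below}\ x}2^{-G(w)} .
\]
The right hand side does not involve the input, and its mean is
$4^J(15/16)^{J/2}$. Hence $\E O_x\le2^J(15/16)^{J/4}$.

Now take $J=H/2$. Then $O_u$ is at most the sum of $O_x$ over the $2^J$
descendants $x$ of $u$ of height $J$. The variables $O_x/2^J$ are independent,
lie in $[0,1]$ and have mean at most $\rho$. Hoeffding's inequality bounds the
probability in question by $\exp(-2\rho^22^{H/2})$, and $\rho^2\ge2^{-H/4}$.
\end{pf}

\section{Proofs}
\begin{pf}{Proof of Proposition \ref{lower}}
(a) We use the first construction of section 2. The first claim is the case
$s=1$, $t=n-1$. For the second let $t=\lfloor T\rfloor$ and
$s'=\lfloor(n-1)/t\rfloor$. Then $s'\ge1$ and $(s'+1)t\ge n$, so
$s'\ge n/(2T)$. Apply the construction to $\min\{K,s'\}$ of the seeds.

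(b) The first inequality is the second construction of section 2. For the other
one, bound $\lceil Kp_w\rceil/K$ from below by $p_w$ on the likely leaves and by
$1/K$ on the unlikely leaves. By (\ref{likely}) the sum is at least
\[
\E C(v^\star)-2n^{\alpha-0.02}+\frac{n-2n^{0.99}}K ,
\]
and (\ref{size}) completes the proof.
\end{pf}

We prove the three theorems in reverse order.

\begin{pf}{Proof of Theorem \ref{tail}}
Fix a sample as in Lemma \ref{balance}. We claim that for all $S$ and $v$
\begin{equation}\label{rough}
\sum_{i\in S}C_i(v)\le c\Big(n+sn^\alpha\big(\ln(eK/s)\big)^{1-\alpha}\Big).
\end{equation}
If $L/s>n$, this follows from $C_i(v)\le n$. Otherwise choose $d\le h$ with
$2^d\le L/s<2^{d+1}$, and let $\Lambda$ consist of all leaves. The left hand
side of (\ref{rough}) is $W_h$. By (\ref{crude}) we have
$W_d\le2L\lambda^{h-d}$, so Lemma \ref{chain} gives
$W_h\le c(n+L\lambda^{h-d})$. Since $\lambda^{h-d}\le2n^\alpha(L/s)^{-\alpha}$,
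the claim follows.

Take $S=\{i:C_i(v)>T\}$, which we may assume nonempty. The left hand side of
(\ref{rough}) exceeds $sT$. Therefore $s\le2cn/T$ or
$\ln(eK/s)\ge(T/(2cn^\alpha))^\kappa$. As $s/K=\Prob(C_A(v)>T)$, this is the
stated bound after renaming $2c$. The last assertion follows from this bound
and Proposition \ref{lower}(a).
\end{pf}

\begin{pf}{Proof of Theorem \ref{dist}}
We make no attempt to optimize exponents. Let $n$ be large and put
\[
\eta=10^{-5},\quad\delta=\eta/20,\quad\eps=n^{-\eta/10},\quad
d=\lfloor\eta h\rfloor,\quad H=4\lfloor h/400\rfloor .
\]
For an input $v$ let $Y$ be the conditional expectation of $C(v)$ given the
coins at depths less than $d$. It is the sum of $e_u$ over the visited nodes $u$
of depth $d$, where $e_u$ is formed with the set of all leaves. Let $Y_i$ be the
value of $Y$ at $\sigma_i$, and write $C_i=C_i(v)$. Then $\sum_{i\in S}Y_i$ is
$W_d$ for the set of all leaves, and
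\[
0\le Y\le2\cdot2^d\lambda^{h-d}\le n^{\alpha+\eta}\le\eps n .
\]

{\it Choice of the sample}. We require three properties. The first is the event
of Lemma \ref{balance}. The second is
\begin{equation}\label{pairs}
O_u\le n^{-7\eta}2^H\quad\mbox{for all pairs of distinct seeds and all $u$ of
height $H$}.
\end{equation}
In Lemma \ref{overlap} we have $\rho=O(n^{-11\eta})$. So (\ref{pairs}) fails
with probability at most $nK^2\exp(-2^{H/4})$, which tends to $0$ because
$\ln K\le n^\delta$. The third is
\begin{equation}\label{emp}
\big|\#\{i:Y_i>y\}-K\Prob(Y>y)\big|\le\eps K\Prob(Y>y)+n^{2\eta}
\quad\mbox{for all $v$ and $y\ge0$}.
\end{equation}
For fixed $v$ and $y$, Bernstein's inequality bounds the failure probability by
$2\exp(-\eps n^{2\eta}/3)$. As a function of the ordering, $Y$ is determined by
the types and the numbers $e_u$ at depth $d$. Each $e_u$ is a multiple of $1/n$
in $(0,n]$. So there are at most $(2n^2)^{n^\eta}$ such functions, and at most
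$n^2$ relevant values of $y$. Hence (\ref{emp}) fails with probability tending
to $0$. We fix a sample with all three properties and let $A$ be the
corresponding algorithm.

The main step is to show that for all $v$ and $S$
\begin{equation}\label{budget}
-\eps B\le\sum_{i\in S}(C_i-Y_i)\le n+\eps B,\qquad
\mbox{where }B=n+sn^\alpha .
\end{equation}

{\it A consequence of chaining}. Let $\Lambda$ be a set of leaves. We claim that
\begin{equation}\label{close}
|W_h(\Lambda)-W_d(\Lambda)|\le\eps B/2\qquad\mbox{if }
h|\Lambda|\le n^{1-2\eta}\mbox{ or }sn^\alpha\ge n^{1+\eta}.
\end{equation}
We have $L\le2sn^\delta$, so $L\lambda^{h-d}\le4Bn^{\delta-\alpha\eta}$. The
term $\lambda^hM^{1-\alpha}$ of Lemma \ref{chain} is at most
$n^{1-2(1-\alpha)\eta}$ in the first case, and at most $n\le Bn^{-\eta}$ in the
second. Hence $\Delta=|\sqrt{W_h}-\sqrt{W_d}|$ satisfies
$\Delta^2\le cBn^{-0.49\eta}$. By (\ref{crude}), $W_d\le2Bn^{\eta/4}$. Thus
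\[
|W_h-W_d|\le2\Delta\sqrt{W_d}+\Delta^2\le cBn^{-0.12\eta},
\]
which proves (\ref{close}). If $sn^\alpha\ge n^{1+\eta}$, then (\ref{budget})
follows by taking all leaves for $\Lambda$. So assume from now on that
$sn^\alpha<n^{1+\eta}$.

{\it The lower bound in} (\ref{budget}). Let $\Lambda$ be the set of likely
leaves. By (\ref{likely}) it is small enough for (\ref{close}). By (\ref{likely})
and (\ref{crude}), the unlikely leaves contribute at most
$2sn^{\eta+\alpha-0.02}\le\eps B/2$ to $\sum_{i\in S}Y_i$. Therefore
\[
\sum_{i\in S}C_i\ge W_h(\Lambda)\ge W_d(\Lambda)-\eps B/2
\ge\sum_{i\in S}Y_i-\eps B .
\]

{\it The upper bound in} (\ref{budget}). Put $D=h-H$, and call a node $u$ of
depth $D$ {\em crowded} if $N_u>n^{3\eta}$. We first show that few nodes are
crowded. Let $\Lambda'$ be the set of unlikely nodes of depth $D$. The
assumption on $s$ gives $s\lambda^D\le n^\eta2^D2^{(1-\alpha)H}$. Using
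(\ref{likely}), (\ref{crude}) and $h/100-4<H\le h/100$, we get
\begin{align*}
W_H(\Lambda')&\le2s\,2^H\lambda^D2^{-0.02D}
\le2n^\eta2^D2^{(2-\alpha)H-0.02D}\le2^D,\\
L\lambda^{D-H}&\le2n^{\delta+\eta}2^D2^{(1-2\alpha)H}\le2^D .
\end{align*}
Lemma \ref{chain}, applied between the depths $H$ and $D$, yields
$\sum_{u\in\Lambda'}N_u\le c2^D$. So at most $c2^Dn^{-3\eta}$ unlikely nodes are
crowded. By (\ref{likely}), the same bound holds for the number of all likely
nodes of depth $D$.

Let $\Lambda$ now be the set of leaves below crowded nodes. We have shown that
$|\Lambda|\le cn^{1-3\eta}$, so (\ref{close}) applies and gives
\[
\sum_{w\in\Lambda}N_w\le W_d(\Lambda)+\eps B/2\le\sum_{i\in S}Y_i+\eps B/2 .
\]
If $u$ has depth $D$ and is not crowded, then (\ref{pairs}) gives, summing over
the leaves $w$ below $u$,
\[
\sum_wN_w\le\sum_w\Big(1+\binom{N_w}2\Big)
\le2^H+\binom{N_u}2n^{-7\eta}2^H\le(1+n^{-\eta})2^H .
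\]
So the leaves outside $\Lambda$ are read at most $n+n^{1-\eta}\le n+\eps B/2$
times in total. This proves (\ref{budget}).

{\it Proof of} (\ref{icx}). On $[0,n]$ the function $f$ is a uniform limit of
nonnegative combinations of a constant and functions $(x-T)_+$ with $0\le T<n$.
Since $5\eps\le n^{-\delta}$, it suffices to show for these $T$ that
\[
\sum_{i=1}^K\Big(\frac{C_i}{1+5\eps}-T\Big)_+\le\Phi+n-T,\qquad
\Phi=K\,\E(C(v^\star)-T)_+ .
\]
Let $S$ index the positive summands. We may assume $s\ge1$, and have to prove
\[
\sum_{i\in S}C_i\le(1+5\eps)\Gamma,\qquad\Gamma=\Phi+n+(s-1)T .
\]
Jensen's inequality and (\ref{order}) give $K\,\E(Y-T)_+\le\Phi$. Integrating
(\ref{emp}) over $T\le y\le n^{\alpha+\eta}$, we find
$\sum_i(Y_i-T)_+\le(1+\eps)\Phi+\eps n$. Bound one of the $Y_i$, $i\in S$, by
$\eps n$, and each of the others by $T+(Y_i-T)_+$. With (\ref{budget}) this
gives
\[
\sum_{i\in S}C_i\le\Gamma+\eps(\Phi+3n+sn^\alpha).
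\]
Clearly $\Phi\le\Gamma$ and $n\le\Gamma$. By (\ref{size}), also
$sn^\alpha\le s\,\E C(v^\star)\le sT+\Phi\le\Gamma$. This proves (\ref{icx}).

{\it Proof of} (\ref{wass}). Apply (\ref{budget}) to $\{i:C_i>Y_i\}$ and to its
complement. This gives
\[
\frac1K\sum_{i=1}^K|C_i-Y_i|\le(1+2\eps)\frac nK+\eps n^\alpha .
\]
Integrating (\ref{emp}) shows that the empirical distribution of the $Y_i$ has
$\ell_1$-distance at most $2\eps n^\alpha+\eps n/K$ from $Y$. Finally, reveal
the coins of Snir's algorithm one at a time in order of depth. By (\ref{step}),
used for a single ordering, the coin at $u$ changes the conditional mean of
$C(v)$ by at most $e_u$. Martingale increments are orthogonal and $\lambda^2>2$,
so
\[
\E(C(v)-Y)^2\le\sum_{j\ge d}2^j\cdot4\lambda^{2(h-j)}
\le cn^{2\alpha-(2\alpha-1)\eta}\le\eps^2n^{2\alpha}.
\]
The triangle inequality now gives
$\ell_1(C_A(v),C(v))\le(1+3\eps)n/K+4\eps n^\alpha$, which implies (\ref{wass}).
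\end{pf}

\begin{pf}{Proof of Theorem \ref{mean}}
The bound $R(n,K)\ge\E C(v^\star)$ is the theorem of Saks and Wigderson quoted
in section 1. The other lower bounds are in Proposition \ref{lower}. For
$K\le\exp(n^\delta)$ the upper bound is (\ref{icx}) with $f(x)=x$. For larger
$K$, take the list of Theorem \ref{dist} with $n$ seeds, repeat it
$\lfloor K/n\rfloor$ times, and fill up with fewer than $n$ arbitrary orderings.
The mean is then at most $(1+n^{-\delta})(\E C(v^\star)+1)+n^2/K$.
\end{pf}

\begin{pf}{Proof of Corollary \ref{bits}}
Let $K=2^r$.

(a) By Proposition \ref{lower}(a), the worst case $p$-th moment is at least
$n^p/K$. The algorithm of Theorem \ref{tail} has $p$-th moment
$O(n^{p\alpha}+n^p/K)$ on every input. For $p=1$ this is (\ref{rough}) with
$s=K$. For $p>1$ it follows by integrating the tail bound against $pT^{p-1}$
over $0<T<n$.

(b) Suppose that $K/n^{1-\alpha}\to\infty$. By ignoring some coins we may assume
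$K\le n$. Then (\ref{wass}) gives
$\max_v\ell_1(C_A(v)/n^\alpha,C(v)/n^\alpha)\to0$. The claimed convergence
follows from (\ref{order}) and the limit law for $C(v^\star)$. Conversely, if
$K\le an^{1-\alpha}$ along a subsequence, the convergence and Proposition
\ref{lower}(a) force $\Prob(C_\infty>t)\ge\min\{1,1/(2at)\}$ at all continuity
points $t>0$. This contradicts $\E C_\infty<\infty$.

(c) Taking $t=n^{1-\alpha}/2$ and using Proposition \ref{lower}(a), we see that
$2^{-r}\le\exp(-\gamma2^{-q}n^{q/\kappa})$ is necessary for large $n$.
Conversely, let $r=\Omega(n^{q/\kappa})$ and use Theorem \ref{tail} with
$T=tn^\alpha$. Only $1\le t<n^{1/\kappa}$ matters, as the cost is at most $n$.
For large $n$ and small $\gamma$, the first term of the bound is at most
$\exp(-\gamma n^{q/\kappa})\le\exp(-\gamma t^q)$. The second term is at most
$\exp(-\gamma t^q)$ for small $\gamma$ and $t\ge t_0$, because $q\le\kappa$.
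Enlarging $t_0$ covers the finitely many remaining $n$.
\end{pf}

\begin{pf}{Proof of Proposition \ref{explicit}}
Put $\eps=1/h$, and cut the levels into $O(\sqrt h)$ consecutive blocks of
length at most $\sqrt h$. For a block of length $H$ let $K_0$ be a power of $2$
between $h^3(2/\lambda)^H$ and $4h^3(2/\lambda)^H$. We choose $K_0$ words in
$\{0,1\}^H$ by the method of conditional expectations, as in Raghavan (1988).

For a subcube $Q$ let ${\rm vol}(Q)=|Q|2^{-H}$, and let $N_j(Q)$ count how many
of the first $j$ words lie in $Q$. The sum
\[
\sum_Q(1+\eps)^{N_j(Q)}\big(1+\eps\,{\rm vol}(Q)\big)^{-j}
\]
equals $3^H$ for $j=0$, and a uniformly random next word leaves its mean
unchanged. So exhaustive search finds a next word that does not increase it. The
whole search takes time $2^{O(\sqrt h)}$. At the end every summand is at most
$3^H$. Taking logarithms and using $\ln(1+\eps)\ge\eps/(1+\eps)$, we obtain
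\begin{equation}\label{cube}
\frac{N_{K_0}(Q)}{K_0}\le(1+\eps){\rm vol}(Q)+\frac{3H}{\eps K_0}
\le(1+\eps){\rm vol}(Q)+3\eps(\lambda/2)^H .
\end{equation}

The algorithm draws one word from each block's list, independently. Each letter
gives the direction at all nodes of one level. This uses
$(1-\alpha)h+O(\sqrt h\log h)$ bits.

Let $u$ be a node at the top of a block, and let $w$ range over its descendants
$H$ levels below, of height $j$ say. Started at $u$, the algorithm visits $w$
exactly if the word lies in a certain subcube of volume $p_w/p_u$. With the
maximal means $\mu_j^b$ of section 4 we have
$\sum_w(p_w/p_u)\mu_j^{b(w)}\le\mu_{j+H}^{b(u)}$. So (\ref{cube}) gives
\[
\sum_w\Prob(w\mbox{ is visited from }u)\,\mu_j^{b(w)}
\le(1+\eps)\mu_{j+H}^{b(u)}+6\eps\lambda^{j+H}\le(1+13\eps)\mu_{j+H}^{b(u)} .
\]
By induction over the independent blocks, the worst case mean is at most
$(1+13/h)^{O(\sqrt h)}\,\E C(v^\star)$. It is at least $\E C(v^\star)$ by
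Proposition \ref{lower}(b).
\end{pf}

\section{$\mathbf m$-ary Boolean decision trees}
Now let every internal node have $m\ge2$ children, so that $n=m^h$ with $h=2k$.
An ordering specifies a permutation of the children at each internal node. Put
\[
\nu=\frac{m-1+\sqrt{m^2+14m+1}}4,\qquad\alpha_m=\log_m\nu,\qquad
\kappa_m=\frac1{1-\alpha_m}.
\]
\begin{theo}
For each fixed $m$, Proposition \ref{lower}{\rm(a)}, Theorem \ref{tail} and
parts {\rm(a)} and {\rm(c)} of Corollary \ref{bits} hold for $m$-ary trees, with
$\alpha_m,\kappa_m$ in place of $\alpha,\kappa$ and with constants depending on
$m$.
\end{theo}
\begin{pf}{Proof}
The adversary of section 2 now gives type $0$ to all children except the one
completed last. This yields Proposition \ref{lower}(a). The other assertions
were derived from it and from (\ref{rough}), so it remains to prove
(\ref{rough}). Constants $c$ may now depend on $m$.

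A child $x$ of $u$ that has $i$ siblings of type $1$ satisfies
$p_x/p_u=1/(i+1)$. Put $a_0=1$ and $a_1=m/\nu$. If $u$ has type $1$, then
$\sum_x(p_x/p_u)a_{b(x)}=m=\nu a_1$. If $u$ has $i\ge1$ children of type $1$,
the sum is
\[
a_1+\frac{m-i}{i+1}\le a_1+\frac{m-1}2=\nu a_0 .
\]
Forming $e_u$ with the set of all leaves, we get $e_u\le c\nu^{h-|u|}$.

Redefine $\chi_u=\max_x(N_x-N_up_x/p_u)^2/N_u$, again with $\chi_u=0$ if
$N_u=0$. Given the permutations above $u$, each $N_x$ is binomial. Hoeffding's
lemma and the Gaussian identity used in Lemma \ref{balance} give
$\E e^{\chi_u}\le m\sqrt2$. The sum of the $\chi_u$ over depth $j$ depends on
the input only through the $m^{j+1}$ types at depth $j+1$. The first union bound
of that lemma therefore yields a sample with
$\sum_{|u|=j}\chi_u\le c(L+m^j)$ for all $S$, all inputs and all $j<h$.

Since $p_x/p_u\ge1/m$, inequality (\ref{step}) holds with $m\sqrt{N_u\chi_u}$ in
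place of $|X_u|$. As in Lemma \ref{chain},
\[
\big|\sqrt{W_{j+1}}-\sqrt{W_j}\big|\le c\sqrt{\nu^{h-j}(L+m^j)} .
\]
If $L/s>n$, then (\ref{rough}) is trivial. Otherwise choose $d$ with
$m^d\le L/s<m^{d+1}$, so that $W_d\le cL\nu^{h-d}$. Summing over $d\le j<h$ and
using $1<\nu<m$ gives $W_h\le c(n+L\nu^{h-d})$, which is (\ref{rough}).
\end{pf}

The numbers $\kappa_m$ are tabulated by Ali Khan and Neininger (2004) as the
limits of their tail exponents. By the theorem, a worst case mean of order
$n^{\alpha_m}$ takes $\kappa_m^{-1}\log_2n+O(1)$ random bits. For $m=2,3,10,100$
the factor $\kappa_m^{-1}$ is about $0.246$, $0.241$, $0.212$ and $0.144$.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ali Khan, T. and Neininger, R. (2004). Probabilistic analysis for
randomized game tree evaluation. {\em Mathematics and Computer Science III},
163--174. Birkh\"auser, Basel. arXiv:math/0405322.
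\item Ben Daniel, S. (2026). The Saks--Wigderson exponent for read-once
threshold formulas. arXiv:2609.31053.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\em Concentration
Inequalities}. Oxford University Press.
\item Canetti, R. and Goldreich, O. (1993). Bounds on tradeoffs between
randomness and communication complexity. {\em Comput. Complexity} {\bf 3},
141--167.
\item Dudley, R.~M. (1967). The sizes of compact subsets of Hilbert space and
continuity of Gaussian processes. {\em J. Funct. Anal.} {\bf 1}, 290--330.
\item Karp, R.~M. and Zhang, Y. (1995). Bounded branching process and AND/OR
tree evaluation. {\em Random Structures Algorithms} {\bf 7}, 97--116.
\item Krizanc, D., Peleg, D. and Upfal, E. (1988). A time-randomness tradeoff
for oblivious routing. {\em Proc. 20th ACM Symposium on Theory of Computing},
93--102.
\item Newman, I. (1991). Private vs.\ common random bits in communication
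complexity. {\em Inform. Process. Lett.} {\bf 39}, 67--71.
\item Raghavan, P. (1988). Probabilistic construction of deterministic
algorithms: approximating packing integer programs. {\em J. Comput. System Sci.}
{\bf 37}, 130--143.
\item Saks, M. and Wigderson, A. (1986). Probabilistic Boolean decision trees
and the complexity of evaluating game trees. {\em Proc. 27th IEEE Symposium on
Foundations of Computer Science}, 29--38.
\item Snir, M. (1985). Lower bounds on probabilistic linear decision trees.
{\em Theoret. Comput. Sci.} {\bf 38}, 69--82.
\end{list}

\end{document}
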